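# ReLU Networks Narrower than the Input Can Achieve the Optimal Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chen (2024) proved that ReLU networks of width $d+\mathcal O(1)$ and depth $\mathcal O(L+d)$ approximate a continuous function on $[0,1]^d$ in $L^p$ with error $7\sqrt d\,\omega_f(L^{-2/d})$. This leaves out all widths below $d$, and it is no better than a constant approximant until $L$ is exponential in $d$. We determine the error in both missing regimes, and in the classical one, by a single formula. For all $d,L\ge1$, all widths $2\le W\le 12d$ and $1\le p<\infty$, the worst-case $L^p$ error of depth-$L$ networks over functions with modulus of continuity $\omega$ has order
$$\omega\Big(\frac{(d-W)_+}{d}+\frac{L^{-2/d}}{\sqrt s}\Big),$$
where $s$ is the largest integer in $[1,d]$ with $(8d/s)^s\le 8dL$. The constants depend only on $p$. For Lipschitz targets, a deficit of $k$ neurons per layer therefore costs only $k/d$, and width $d-1$ already gives the optimal error for all $L\le d^{d/4}$. In the uniform norm, width $d-k$ costs $\sqrt{k+1}$, while width $d+2$ gives the optimal rate.

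## 1. Introduction and Main Results

The classical universal approximation theorems concern shallow networks of growing width (Cybenko, 1989; Leshno et al., 1993). A later line of work fixes the width and lets the depth grow. For scalar functions on $[0,1]^d$, ReLU networks become universal at width $d+1$ in the uniform norm (Hanin & Sellke, 2017), and at width $\max\{d,2\}$ in $L^p$ (Kim et al., 2024).

Universality does not say how deep the network must be. Yarotsky (2018) obtained the optimal rate $\omega_f(L^{-2/d})$ at width $2d+10$. Liu and Chen (2024, Theorem 1.1) brought the width close to the minimum. Their networks have $L^p$ error $7\sqrt d\,\omega_f(L^{-2/d})$ at width $\max\{d+1,5\}$, and uniform error $C_d\,\omega_f(L^{-2/(d+1)})$ at width $d+11$. They leave the dependence on $d$ as an open problem.

*Table 1. Error for 1-Lipschitz targets. The depth is $L$ in the last two rows, and at most a $d$-dependent multiple of $L$ in the others.*

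| Reference | Norm | Width | Error |
|---|---|---|---|
| Yarotsky (2018) | $L^\infty$ | $2d+10$ | $C_dL^{-2/d}$ |
| Kim et al. (2024) | $L^p$ | $\max\{d,2\}$ | no rate |
| Liu & Chen (2024) | $L^p$ | $\max\{d+1,5\}$ | $7\sqrt d\,L^{-2/d}$ |
| Liu & Chen (2024) | $L^\infty$ | $d+11$ | $3^d\,\mathrm{poly}(d)\,L^{-2/(d+1)}$ |
| Hernandez & Zuazua (2026) | $L^p$ | $d+1$ | $C_{d,p}L^{-1/d}$ |
| Nagler (2026) | $L^\infty$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)\,L^{-2/d}$ |
| **Theorem 1.1(i)** | $L^p$ | any $W\ge2$ | $C_p\big((d-W)_+/d+L^{-2/d}/\sqrt s\big)$ |
| **Theorem 1.1(ii)** | $L^\infty$ | any $W\ge4$ | $C\big(\sqrt{(d+2-W)_+}+\sqrt d\,L^{-2/d}\big)$ |

**Motivation: what the asymptotic rate leaves out.** Every 1-Lipschitz function is within $\sqrt d/2$ of a constant. The bound $7\sqrt d\,L^{-2/d}$ is thus informative only for $L>14^{d/2}$. Similarly, the minimum universal width describes the limit of vanishing error. It does not say which width is needed to make full use of a given depth. Both questions call for estimates that are uniform in width, depth and dimension.

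### 1.1. Main Results and Contributions

Let $Q=[0,1]^d$ and $\omega_f(t)=\sup\{|f(x)-f(y)|:x,y\in Q,\ |x-y|\le t\}$, where $|\cdot|$ is the Euclidean norm. Write $\mathcal{NN}(W,L)$ for the ReLU networks with at most $L$ hidden layers of at most $W$ neurons each. The constants $c,C>0$ are absolute, and $C_p$ depends only on $p$. Define
$$s=s(d,L)=\max\{t\in\{1,\dots,d\}:(8d/t)^t\le 8dL\}.$$
Then $s=d$ for $L\ge8^d$, and
$$s\asymp\frac{\log(8dL)}{\log\big(2+d/\log(8dL)\big)}\qquad\text{for }L\le 8^d.$$

**Theorem 1.1.** *Let $d,L\ge1$ and $f\in C(Q)$.*

*(i) For $p\in[1,\infty)$ and $W\ge2$, there is $\rho\in\mathcal{NN}(W,L)$ with*
$$\|f-\rho\|_{L^p(Q)}\le\omega_f(C_p\,r),\qquad r:=\frac{(d-W)_+}{d}+\frac{L^{-2/d}}{\sqrt{s(d,L)}}.$$

*(ii) For $W\ge4$, there is $\rho\in\mathcal{NN}(W,L)$ with*
$$\|f-\rho\|_{L^\infty(Q)}\le\omega_f(C\,r_\infty),\qquad r_\infty:=\sqrt{(d+2-W)_+}+\sqrt d\,L^{-2/d}.$$

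Parts (i) and (ii) are proved in Appendices B and C. Theorem 3.1 supplies matching lower bounds. The contributions are as follows.

▷ **Widths below the input dimension.** In $L^p$, the price of $k$ missing neurons has exact order $k/d$. Discarding $k$ coordinates only gives $\sqrt{k/d}$, even in $L^2$. To our knowledge, neither side of this estimate was known.

▷ **Every depth.** The prefactor $7\sqrt d$ is replaced by $C_p/\sqrt{s(d,L)}$. This is sharp at polynomial, intermediate and exponential depth, against networks with arbitrary real weights.

▷ **No trade-off between the two.** One network attains both terms, which identifies the width needed to make full use of depth $L$ (Corollary 3.2). The same construction also reduces the uniform-norm width $d+11$ to $\max\{d,2\}+2$ and restores the exponent $2/d$.

## 2. Related Work

### 2.1. Minimum Width of FNNs

Lu et al. (2017), Hanin and Sellke (2017), Park et al. (2021) and Kim et al. (2024) located the widths at which universality begins. Their results do not give the dependence of the error on $d$ and $W$ below these thresholds.

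**Approaches.** We use the max-min strings of Hanin and Sellke, and the idea of Kim et al. of encoding the input by successive ReLU projections. For the uniform norm we approximate square layers by invertible ones, as in Hwang (2023). We then recover the input by running the computation backwards, as in Bennett (1973).

### 2.2. Approximation Rate of FNNs

The exponent $2/d$ comes from bit extraction (Bartlett et al., 1998), developed for approximation by Yarotsky (2018), Shen et al. (2022) and Siegel (2023). Nagler (2026) obtains the joint width–depth rate with bounded weights. His width, depth and error carry factors polynomial in $d$. Hernandez and Zuazua (2026) control the weights at width $d+1$, with exponent $1/d$. Repairing the error near cell boundaries with $\mathcal O(d)$ grids, as we do in Appendix C, is also a feature of the work of Siegel and of Nagler.

**Optimality.** Lower bounds for unrestricted weights rest on the VC dimension (Yarotsky, 2017; Siegel, 2023). We keep this tool and replace the usual disjoint bumps by a Gaussian random field.

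### 2.3. Approximation in High Dimension

The function $s$ has a linear counterpart. Kühn et al. (2016) found the same logarithmic expression for the $L^2$ approximation numbers of Sobolev embeddings. Hsu et al. (2021) used low-frequency truncation to approximate Lipschitz functions in $L^2$ by shallow random networks. Matching shallow bounds under product measures appear in arXiv:2612.41251. Bizeul and Klartag (2025) bound the entropy of Lipschitz functions under log-concave measures by means of random polynomials, which is close in spirit to our depth lower bound. We pass from $L^2$ to $L^p$ by a pointwise choice of scale modelled on Lepski (1990).

Bounding the error of linear dimension reduction by a Poincaré inequality on the fibres is the method of active subspaces (Constantine et al., 2014). Here it gives $\sqrt{k/d}$ in $L^2$. Our further gain comes from the shortness of oblique chords of the cube. The same effect underlies consistent reconstruction from uniform noise (Rangan & Goyal, 2001).

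## 3. Theoretical Results and Proof Ideas

A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Put
$$\mathcal E_p(W,L)=\sup_{f\in C(Q):\ \omega_f\le\omega}\ \ \inf_{\rho\in\mathcal{NN}(W,L)}\|f-\rho\|_{L^p(Q)}.$$

**Theorem 3.1.** *For every modulus $\omega$, all $d,L\ge1$, $2\le W\le12d$ and $p\in[1,\infty)$,*
$$c\,\omega(r)\le\mathcal E_p(W,L)\le C_p\,\omega(r).$$
*If also $W\ge4$ and $W\ne d+1$, then $c\,\omega(r_\infty)\le\mathcal E_\infty(W,L)\le C\,\omega(r_\infty)$.*

The upper bounds follow from Theorem 1.1 and subadditivity. The lower bounds are proved in Appendix D. The next statement is an immediate consequence.

**Corollary 3.2.** *Let $\omega(t)=t$, $p<\infty$ and $r_0=L^{-2/d}/\sqrt s$. The best error at depth $L$ among widths up to $12d$ has order $r_0$. This order is attained at width $\max\{2,d-\lfloor dr_0\rfloor\}$. Conversely, a width $W\ge2$ with error at most $Kr_0$ satisfies $W\ge d-CKdr_0$. In particular, for $d\ge3$, width $d-1$ attains the optimal order whenever $L\le d^{d/4}$.*

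### 3.1. Proof Ideas: $L^p$ Norm

We first approximate $f$ by a discrete computation and then turn that computation into a network.

A *table circuit* is a straight-line program on bits. Each gate applies an arbitrary map $\{0,1\}^a\to\{0,1\}^b$ to $a$ distinct available bits and creates $b$ new bits. Its *volume* is $b2^a$. The output is a list of distinct available bits. If there are $S$ bits in all, the *cost* of the circuit is
$$S^3+\sum_{\text{gates}}\sqrt{\text{volume}}.$$
A *grid function of order $n$* on $[0,1]^m$ is constant on each dyadic cell of side $2^{-n}$. It has *cost $T$* if it is an affine function of an integer computed from the $mn$ digits of the cell by a circuit of cost at most $T$. Throughout, $\varphi(t)=t\log(8d/t)$.

**Step 1. Removing $k$ dimensions.** Form $k$ random groups of about $d/k$ coordinates, and discard one random diagonal direction in each group. The derivative of $f$ in this direction is smaller than its gradient within the group by a factor $\sqrt{k/d}$. A typical chord of the cube in this direction has length about $\sqrt{k/d}$. The two gains multiply.

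**Proposition 3.3.** *Let $1\le k\le d/4$ and let $x$ be uniform on $Q$. There is a random pair $(M,\Lambda)$, independent of $x$, with the following properties. The map $M$ is affine and onto $\mathbb R^{d-k}$, with $M(Q)\subset[0,1]^{d-k}$. The map $\Lambda:[0,1]^{d-k}\to\mathbb R^d$ makes $x'=\Lambda(Mx)$ uniform on $Q$, and*
$$\big(\mathbb E|f(x)-f(x')|^p\big)^{1/p}\le C_p\,k/d$$
*for every 1-Lipschitz $f$ and $p\in[2,\infty)$. For each outcome and each $n\ge1$, a circuit of cost $d^32^{\mathcal O(n)}$ computes the coordinates of $\Lambda(y)$ to within $C2^{-n}$ from the first $n$ digits of those of $y$.*

**Step 2. Describing $f$ by a small circuit.** On each cube of side $2^{-J}$ we keep only the cosine frequencies of squared length at most $t$. There are at most $e^{\varphi(t)}$ of them. Combining truncations of several smoothed copies of $f$ gives an error with exponential tails.

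**Proposition 3.4.** *Let $f$ be 1-Lipschitz on $Q$, and let $1\le t\le d$ and $J\ge0$ be integers. There is a grid function $G$ of order $J+\mathcal O(\varphi(t))$ and cost $e^{C\varphi(t)}2^{Jd/2}$ such that*
$$\|f-G\|_p\le Cp\,2^{-J}/\sqrt t\quad(1\le p<\infty),\qquad \sup_Q|f-G|\le C\sqrt d\,2^{-J}.$$

**Step 3. Running the circuit without extra width.** Projections turn the input into one integer. Two neurons per layer then manipulate its binary digits as a queue.

**Proposition 3.5.** *Let $G$ be a grid function of order $n$ and cost $T$ on $[0,1]^m$. Put $T'=T+m2^{n\min\{1,m/2\}}$. For each $\eta\in(0,1/2)$, some $g\in\mathcal{NN}(\max\{m,2\},CT')$ takes values in $[\min G,\max G]$ and equals $G$ on*
$$U_\eta=\{x\in[0,1]^m:\operatorname{dist}(2^nx_i,\mathbb Z)\ge\eta\text{ for all }i\}.$$

**Step 4. Spending the depth.** Up to exponential depth we take $J=0$ and $t\asymp s$. Beyond that, we take $t=d$ and increase $J$.

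### 3.2. Proof Ideas: Uniform Norm

Among $d+1$ diagonally shifted grids, at least one keeps a given point away from all cell boundaries. We penalize the grids that fail to do so and take a maximum. To avoid storing a copy of the input, we replace each subnetwork by a nearby invertible one and undo it after use.

**Proposition 3.6.** *Let $G$ and $T'$ be as in Proposition 3.5, with $m=d$. For each $\epsilon>0$ there is $\rho\in\mathcal{NN}(\max\{d,2\}+2,Cd^2T')$ such that, for every $x\in Q$, the value $\rho(x)$ is within $\epsilon$ of the convex hull of $\{G(z):z\in Q,\ \|z-x\|_\infty\le2^{-n}\}$.*

### 3.3. Optimality

One family of targets gives both $L^p$ lower bounds. Take a Gaussian field $F$ whose gradient has size about $R$, and let $f$ be the signed distance to its zero set. Then $f$ is 1-Lipschitz and $|f|\gtrsim1/R$ on most of $Q$. A good approximant must therefore predict the sign of $F$.

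For a suitable $R\asymp\sqrt s\,L^{2/d}$, the field has too many independent modes for the VC dimension of the networks. For a suitable $R\asymp d/k$, it decorrelates along the fibres of every linear map with a $k$-dimensional kernel.

## 4. Concluding Remarks and Discussion

**The Width Threshold in High Dimension.** For Lipschitz targets, the $L^p$ error floor at width $d-1$ has order $1/d$. The failure of universality is thus invisible at fixed accuracy when $d$ is large. In the uniform norm the floor at this width has order one.

**Size of the Weights.** As in Liu and Chen (2024), the construction uses large, high-precision weights that depend discontinuously on $f$. The lower bounds place no restriction on the weights.

**What Is Not Settled Here.** We have not optimized $C_p$. In the uniform norm, our bounds do not match at width $d+1$, and the construction requires $W\ge4$.

## A. Preliminaries and Notations

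### A.1. Notations and Standard Facts

Function norms and inner products are taken over $Q$ unless stated otherwise. Dyadic cells are half-open, except at the upper faces of the cube.

- Since $\log8>2$, the function $\varphi(t)/\sqrt t$ increases on $[1,d]$. Hence
$$\varphi(t')\ge\sqrt{t'/t}\;\varphi(t)\qquad(1\le t\le t'\le d).\tag{1}$$
Also $\varphi(t)\ge\max\{t,\log 8d\}$, and $s$ is the largest integer in $[1,d]$ with $\varphi(s)\le\log(8dL)$.
- The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$.
- Every Lipschitz $h$ on $[0,1]^m$ satisfies
$$\|h-\mathbb Eh\|_{L^p([0,1]^m)}\le C\sqrt p\,\big\||\nabla h|\big\|_{L^p([0,1]^m)}.\tag{2}$$
For standard Gaussian measure this is the Maurey–Pisier inequality (Pisier, 1986). It transfers to the cube by applying the Gaussian distribution function in each coordinate.

### A.2. Operations Performed by One Layer

On a compact set, a neuron with a large bias can carry a number unchanged. Also $\max\{a,b\}=b+(a-b)_+$. A layer of width $w$ can therefore apply an affine map to $w$ stored numbers, and then replace one of them by its maximum or minimum with an affine function of the others. Affine maps between such operations cost no layers.

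### A.3. Reduction to Lipschitz Functions

**Lemma A.1.** *Let $1\le p\le\infty$ and $\delta>0$. If every 1-Lipschitz function has an approximant in $\mathcal{NN}(W,L)$ with $L^p$ error at most $\delta$, then every $f\in C(Q)$ has one with error at most $\omega_f(2\delta)$.*

*Proof.* Put $b=\omega_f(2\delta)$ and $h(x)=\min_{y\in Q}\{f(y)+b|x-y|/(2\delta)\}$. Subadditivity gives $\omega_f(u)\le(1+u/(2\delta))b$, so $f-b\le h\le f$. The function $h+b/2$ is within $b/2$ of $f$ and is $b/(2\delta)$-Lipschitz. By rescaling, it has an approximant with error at most $b/2$. □

## B. Proof of (i) of Theorem 1.1

We first deduce the theorem from Propositions 3.3–3.5, whose proofs follow in B.1–B.3. We may assume that $f$ is 1-Lipschitz and $p\ge2$. Put $k=(d-W)_+$. By (2), a constant network has error at most $C_p$. This settles the case $k>d/4$, so let $k\le d/4$.

**Claim.** *There is $K=K(p)\ge1$ such that, for all integers $1\le t\le d$ and $J\ge0$, some network of width at most $W$ and depth at most $e^{K\varphi(t)}2^{Jd/2}$ has error at most $C_p(k/d+2^{-J}/\sqrt t)$.*

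Let $G$, of order $n$, be given by Proposition 3.4. If $k=0$, apply Proposition 3.5 with $m=d$. The network is bounded independently of $\eta$, and the measure of $Q\setminus U_\eta$ tends to zero with $\eta$. A small $\eta$ proves the claim.

Now let $k\ge1$. We may assume $2^J\le d$, since $J=\lfloor\log_2d\rfloor$ already gives $2^{-J}\le2k/d$. Put
$$n'=n+\lceil(2p+1)\log_2d\rceil\le C_p\varphi(t).$$
Run the circuit of Proposition 3.3 with $n'$ digits, clip its output to $Q$, and pass the resulting cell of order $n$ to the circuit for $G$. This defines a grid function $\widetilde G$ on $[0,1]^W$ of order $n'$ and cost $e^{C_p\varphi(t)}2^{Jd/2}$.

We have $\widetilde G(Mx)=G(x')$ unless $x'$ is within $C2^{-n'}$ of the boundary of its cell. Since $x'$ is uniform, this event has probability at most $Cd2^{n-n'}\le Cd^{-2p}$. The oscillation of $G$ is at most $C\sqrt d$. Comparing $f(x)$, $f(x')$, $G(x')$ and $\widetilde G(Mx)$ in turn gives
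$$\big(\mathbb E|f(x)-\widetilde G(Mx)|^p\big)^{1/p}\le C_p\frac kd+\frac{Cp\,2^{-J}}{\sqrt t}+Cd^{-3/2}.$$
Fix an outcome of $(M,\Lambda)$ for which this bound holds with the expectation over $x$ alone. Apply Proposition 3.5 to $\widetilde G$ with $m=W$, and absorb $M$ into the first layer. Since $Mx$ has a density, a small $\eta$ again proves the claim.

**Choice of $t$ and $J$.** If $L\ge8^{Kd}$, then $s=d$. Take $t=d$ and the largest $J$ with $8^{Kd}2^{Jd/2}\le L$. Then $2^{-J}\le2\cdot8^{2K}L^{-2/d}$, as required.

If $L<8^{Kd}$, then $L^{-2/d}\ge8^{-2K}$, so an error $C_p(k/d+s^{-1/2})$ suffices. For $s\le4K^2$, use a constant network. For $s>4K^2$, (1) gives $\log(8dL)\ge\varphi(s)\ge2\log 8d$, and hence $\varphi(s)\le2\log L$. Take $J=0$ and $t=\lfloor s/(4K^2)\rfloor\ge s/(8K^2)$. By (1), $K\varphi(t)\le\varphi(s)/2\le\log L$, so the claim applies within depth $L$. □

### B.1. Proof of Proposition 3.3

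**The maps.** Let $q=\lfloor d/k\rfloor\ge4$. Choose $k$ disjoint groups $B$ of $q$ coordinates uniformly at random. Independently choose uniform signs $\varepsilon_i$ and uniform numbers $\xi_B\in[0,1]$. Put $u_i=x_i$ if $\varepsilon_i=1$, and $u_i=1-x_i$ otherwise.

In each group $B$, let $\delta_i=u_i-u_{\min B}$. The map $M$ records the $q-1$ numbers $(1+\delta_i)/2$ with $i\ne\min B$ from each group, together with all ungrouped coordinates. It is onto $\mathbb R^{d-k}$.

Given $Mx$, the variables $u_{\min B}$ are independent and uniform on the intervals $[-\min_B\delta_i,\ 1-\max_B\delta_i]$. These intervals have lengths $\ell_B$, where for any index set $I$ we put
$$\ell_I=\min_{i\in I}u_i+\min_{i\in I}(1-u_i).$$
The map $\Lambda$ copies the ungrouped coordinates, sets
$$u_i'=\delta_i-(1-\xi_B)\min_{j\in B}\delta_j+\xi_B\big(1-\max_{j\in B}\delta_j\big)\qquad(i\in B),$$
and undoes the reflections. Given $M$ and $Mx$, the points $x$ and $x'$ are independent and uniform on the same fibre. In particular, $x'$ is uniform on $Q$.

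The displayed formula is $C$-Lipschitz in the maximum norm. It is evaluated to within $C2^{-n}$ by $\mathcal O(d)$ gates on $\mathcal O(n)$ bits, which gives the stated cost.

**The error.** Write $a=\nabla f(x)$, so that $|a|\le1$ almost everywhere. Rescale each fibre to $[0,1]^k$ and apply (2):
$$\mathbb E|f(x)-f(x')|^p\le C_p\,\mathbb E X^{p/2},\qquad X=\sum_B\ell_B^2\Big(\sum_{i\in B}\varepsilon_ia_i\Big)^2.$$
Fix $x$ and the groups. Let $B(i)$ be the group containing $i$, and set $\ell_{B(i)}=0$ if there is none. The inequalities of Minkowski, Cauchy–Schwarz and Khintchine give the first step below, and Jensen's inequality gives the second:
$$\mathbb E_\varepsilon X^{p/2}\le C_p\Big(\sum_ia_i^2\big(\mathbb E_\varepsilon\ell_{B(i)}^{2p}\big)^{1/p}\Big)^{p/2}\le C_p\sum_ia_i^2\big(\mathbb E_\varepsilon\ell_{B(i)}^{2p}\big)^{1/2}.\tag{3}$$

Let $I$ be an independent uniform subset of $\{1,\dots,d\}$ of size $h=\lfloor q/2\rfloor$, and put $H(x)=\mathbb E[\ell_I^{2p}\mid x]$. Given that $i$ is grouped, a random $h$-subset of $B(i)\setminus\{i\}$ has the law of $I$ conditioned on $i\notin I$. That event has probability at least $1/2$. Since $\ell_I$ decreases as $I$ grows,
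$$\mathbb E[\ell_{B(i)}^{2p}\mid x]\le2H(x)\qquad\text{for every }i.$$
The vector $a$ depends only on $x$. Averaging (3) over the groups therefore gives $\mathbb E[X^{p/2}\mid x]\le C_pH(x)^{1/2}$.

Finally, $\ell_I$ is a sum of two minima, each of $h$ independent uniform variables. Hence $\mathbb EH\le C_ph^{-2p}$ and $\mathbb EX^{p/2}\le C_ph^{-p}$. As $h\ge d/(4k)$, the proposition follows. □

### B.2. Proof of Proposition 3.4

Let $D$ be the power of two in $[\sqrt d,2\sqrt d)$. We use the following local statement.

**Lemma B.1.** *There is a circuit of cost $e^{C\varphi(t)}$, whose inputs are a record of bits and $\mathcal O(\varphi(t))$ digits of each coordinate of $u\in Q$, with the following property. For every 1-Lipschitz $g$ with $|g|\le2D$, some record produces a fixed-point output $\Gamma(u)$ satisfying $\sup|g-\Gamma|\le64D$ and $\|g-\Gamma\|_p\le Cp/\sqrt t$ for all $p\in[1,\infty)$.*

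*Proof of Proposition 3.4.* Assume $f(0)=0$. For a dyadic cube $P$ of side $2^{-j}$ and lower corner $x_P$, put $a_P=\lfloor2^jf(x_P)/D\rfloor$. If $P'$ is its parent, then $|f(x_P)-f(x_{P'})|\le D2^{-j}$, and so
$$a_P-2a_{P'}\in\{-1,0,1,2\}.$$
For each $j\le J$, one gate of volume $2\cdot2^{jd}$ looks up this difference. Binary addition, using $\mathcal O((J+1)^2)$ gates of bounded volume, then gives $a_P$ for the cube $P$ of side $h=2^{-J}$ that contains the input.

The function $g_P(u)=f(x_P+hu)/h-Da_P$ is 1-Lipschitz and bounded by $2D$. One gate of volume at most $e^{C\varphi(t)}2^{Jd}$ looks up its record. With $\Gamma_P$ from Lemma B.1, set
$$G(x_P+hu)=h\,(Da_P+\Gamma_P(u)).$$
Both error bounds follow by scaling. The circuit has at most $e^{C\varphi(t)}(J+1)^2$ bits. Since $(J+1)^6\le C2^{J/2}$, its cost is as stated. □

*Proof of Lemma B.1.* Extend $g$ to be even and 2-periodic in each variable. It remains 1-Lipschitz, and normalized norms on the torus agree with norms on $Q$. Let $Z$ be standard Gaussian in $\mathbb R^d$, and put
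$$\tau_j=2^j/t,\qquad g_j(u)=\mathbb E\,g(u+\sqrt{\tau_j}Z).$$

**Smoothing.** We have
$$g(u+\sqrt{\tau_j}Z)-g(u)=\sqrt{\tau_j}\int_0^1\nabla g(u+v\sqrt{\tau_j}Z)\cdot Z\,dv.$$
If $u$ is uniform on the torus, then $u+v\sqrt{\tau_j}Z$ is independent of $Z$. The integrand is thus conditionally a centred Gaussian of variance at most one. By Minkowski's and Jensen's inequalities, $\|g-g_j\|_q\le\sqrt{q\tau_j}$ for $q\ge2$. Markov's inequality with $q=2^{j+1}$ gives
$$\operatorname{vol}\{|g-g_j|>4\cdot2^j/\sqrt t\}\le e^{-2^{j+1}}.\tag{4}$$

**Truncation.** Expand $g_j$ in the basis $\prod_i\cos(\pi\kappa_iu_i)$, $\kappa\in\mathbb N_0^d$. Let $P_j$ be the part with $|\kappa|^2\le t$. Smoothing multiplies the coefficient at $\kappa$ by $e^{-\pi^2\tau_j|\kappa|^2/2}$. Parseval's identity and $\|\nabla g\|_2\le1$ give
$$\|g_j-P_j\|_2^2\le e^{-2^{j+1}}/t.\tag{5}$$

The polynomial $P_j$ has at most $\binom{d+t}{t}\le e^{\varphi(t)}$ terms. Each term has at most $t$ nonconstant factors, frequencies at most $\pi\sqrt t$, and a coefficient of size at most $2^{t+1}D$. Rounding the inputs, coefficients and intermediate results to multiples of $2^{-b}$ therefore changes the value by at most $e^{C\varphi(t)}2^{-b}$. Arithmetic on $\mathcal O(\varphi(t))$ bits thus produces $\widetilde P_j$ with $\sup|\widetilde P_j-P_j|\le1/\sqrt t$. The record lists the rounded coefficients, and each cosine, product or sum is one gate.

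**Choice of scale.** Let $\beta_0$ be the power of two in $(8/\sqrt t,16/\sqrt t]$, and put $\beta_j=2^j\beta_0$. By (4), (5) and Chebyshev's inequality,
$$\operatorname{vol}\{|g-\widetilde P_j|>\beta_j\}\le2e^{-2^{j+1}}.$$
Define $j_*=\mathcal O(\log 2d)$ by $\beta_{j_*}=16D$, and reset $\widetilde P_{j_*}=0$. Then $|g-\widetilde P_{j_*}|\le\beta_{j_*}$ everywhere. Put $\Gamma_{j_*}=0$. For $j=j_*-1,\dots,0$, let $\Gamma_j$ be the point of $[\Gamma_{j+1}-3\beta_j,\Gamma_{j+1}+3\beta_j]$ nearest to $\widetilde P_j$. The output is $\Gamma=\Gamma_0$. The whole circuit has $e^{\mathcal O(\varphi(t))}$ gates on $\mathcal O(\varphi(t))$ bits, so it has the stated cost.

Suppose that, at some point, $|g-\widetilde P_i|\le\beta_i$ for all $j\le i\le j_*$. Then $|\widetilde P_i-\widetilde P_{i+1}|\le3\beta_i$ for $j\le i<j_*$. By downward induction $\Gamma_j=\widetilde P_j$, and therefore
$$|g-\Gamma|\le\beta_j+3\sum_{i<j}\beta_i\le4\beta_j.$$
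Taking $j=j_*$ gives the uniform bound. For every $j\ge0$ we also obtain
$$\operatorname{vol}\{|g-\Gamma|>64\cdot2^j/\sqrt t\}\le\sum_{i\ge j}2e^{-2^{i+1}}\le e^{-2^j}.$$
Integrating this exponential tail gives the $L^p$ bound. □

### B.3. Proof of Proposition 3.5

**Lemma B.2.** *Let $I_1<\dots<I_q$ be disjoint compact intervals and let $a_1,\dots,a_q$ be affine functions. Some network in $\mathcal{NN}(2,4q)$ equals $a_i$ on $I_i$ for every $i$.*

*Proof.* Let $A>0$ bound each $|a_i|$ on $I_i$. Choose $H\ge\max_i|a_i'|$, $H>0$, so large that all gaps between the intervals have length at least $2A/H$. For $\lambda\in[0,1]$, the two-layer map
$$z\mapsto\max\{\min\{z,\ \alpha+\lambda(z-\alpha)\},\ z-(1-\lambda)(\beta-\alpha)\}$$
contracts $[\alpha,\beta]$ by the factor $\lambda$ and acts by translations on either side. Contract each $I_i$ by $|a_i'|/H$. The gap lengths do not change. In the new variable, $a_i$ agrees on its interval with an affine function $l_i$ of slope $\pm H$.

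Keep this variable in one neuron and start the other at $y=l_1$. For $i\ge2$, choose an affine $m_i$ that is at least $A$ on the earlier intervals and at most $-A$ on the $i$th. If $l_i$ has slope $H$, then $l_i\le-A$ on the earlier intervals, and we set $y\leftarrow\max\{\min\{y,m_i\},l_i\}$. Otherwise we set $y\leftarrow\min\{\max\{y,-m_i\},l_i\}$. In both cases the earlier values are kept and $y=l_i$ on the $i$th interval. □

**Stage 1. Computing the cell index.** Let $N=2^n$. We use two operations, each of width two and depth at most $2N$.

*Merge* maps $(u,z)$ to $z+B\lfloor u\rfloor$. Here $B$ is any constant, $z$ is bounded, and $u\in[0,N]$ is at distance at least $\eta$ from $\mathbb Z$. For $j=1,\dots,N-1$, perform
$$u\leftarrow\max\{u,j-\eta\},\qquad\text{then}\qquad (u,z)\leftarrow(u,z)+(j-u)_+\,(1,-B/\eta).$$
The second update is one layer, because it replaces $u$ by $\max\{u,j\}$ and preserves $z+Bu/\eta$. Round $j$ lowers $z$ by $B$ if the original $u$ was below $j$, and does nothing otherwise. Adding $B(N-1)$ at the end gives the result.

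*Split* maps $w\in[2i,2i+1]$, where $0\le i<N$ is an integer, to $(i,w-2i)$. Start with $y=0$ and set $y\leftarrow\min\{j,\max\{y,w-j\}\}$ for $j=1,\dots,N-1$. By induction, $y=\min\{i,j\}$ after round $j$.

Let $x\in U_\eta$ and $m\ge2$. Merge $Nx_1$ into $x_2$ with $B=2$ and split, obtaining $(\lfloor Nx_1\rfloor,x_2)$. Then merge $Nx_2,\dots,Nx_m$ in turn into the first number, with $B=N,\dots,N^{m-1}$. Unused coordinates are carried along. This gives the cell index at width $m$ and depth $\mathcal O(mN)$.

For $m=1$, write $N=N_1N_2$ with integers $N_1,N_2\le2\sqrt N$. Lemma B.2 computes $N_1x+\lfloor N_1x\rfloor$ on $U_\eta$. Splitting gives $i=\lfloor N_1x\rfloor$ and $v=N_1x-i$. Merging $N_2v$ into $N_2i$ with $B=1$ gives $\lfloor Nx\rfloor$. The depth is $\mathcal O(\sqrt N)$.

**Stage 2. Simulating the circuit at width two.** Identify a binary word of known length with the integer it represents. Consider a rule
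$$\alpha\beta\mapsto\psi_1(\alpha)\,\beta\,\psi_2(\alpha),\tag{6}$$
where all four parts have fixed lengths and $\psi_1,\psi_2$ are arbitrary. For each value of the prefix $\alpha$, this rule is affine in the integer. Different prefixes occupy disjoint intervals. If $\alpha$ has $a$ bits, Lemma B.2 implements (6) in $\mathcal O(2^a)$ layers.

In particular, deleting the first bit or moving it to the end costs $\mathcal O(1)$. We can also prepend a copy of any specified bit $e$, at a cost linear in the length of the word. To do so, rotate $e$ to the front, apply $e\beta\mapsto e\beta e$, and complete the rotation with the rule $ee'\beta\mapsto e\beta e'$.

Let the word $w$ list the bits computed so far, at most $S$ in number. Consider a gate with $a$ inputs, $b$ outputs and volume $v=b2^a$. Put $a_1=\min\{a,\lfloor\log_2\sqrt v\rfloor\}$. Prepend copies of the first $a_1$ inputs. Use (6) to replace this prefix by the word $\tau$ listing the $b2^{a-a_1}$ table bits compatible with it. Order these bits by output position, and then lexicographically by the remaining inputs.

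Now treat the remaining inputs from last to first. Prepend a copy $e$ of the current one. Apply the rule
$$e\,e_0e_1\,\beta\mapsto e\,\beta\,e_e$$
once for each pair of bits in $\tau$, where $e_e$ is the member of the pair selected by $e$. Delete $e$ and rotate $w$ to the end. This halves $\tau$ at a cost linear in the current length of the word. After the last input, $\tau$ is the output of the gate.

The gate has cost $\mathcal O(2^{a_1}+b2^{a-a_1}+S^2)=\mathcal O(\sqrt v+S^2)$ layers. There are at most $S$ gates, and extracting the output takes $\mathcal O(S^2)$ further layers. The total is $\mathcal O(T)$. Finally, apply the affine output map and clip to $[\min G,\max G]$. □

## C. Proof of (ii) of Theorem 1.1

By Lemma A.1, let $f$ be 1-Lipschitz. Proposition 3.4 with $t=1$, followed by Proposition 3.6, gives uniform error $C\sqrt d\,2^{-J}$ at width $\max\{d,2\}+2$ and depth $(2d)^K2^{Jd/2}$, with $K$ absolute. Choose the largest $J\ge0$ for which this depth is at most $L$. If there is none, use a constant network. Since $(2d)^{2K/d}$ is bounded, the error is at most $C\sqrt d\,L^{-2/d}$ in both cases.

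For general $W\ge4$, put $m=\min\{d,W-2\}$. Freezing the last $d-m$ variables at $1/2$ changes $f$ by at most $\sqrt{d-m}/2$. Apply the preceding paragraph in dimension $m$. The width is at most $W$, and $\sqrt m\,L^{-2/m}\le\sqrt d\,L^{-2/d}$. □

### C.1. Recovering the Input after a Computation

**Lemma C.1.** *Let $w\ge d$ and let $g_i\in\mathcal{NN}(w,L_i)$ for $1\le i\le q$. Starting from a constant $y$, perform for each $i$ either $y\leftarrow y+g_i(x)$ or $y\leftarrow\max\{y,g_i(x)\}$. The result is a uniform limit on $Q$ of networks of width $w+2$ and depth $\sum_i(2wL_i+1)$.*

*Proof.* Pad the input and the hidden layers of $g_i$ to dimension $w$. Perturb the square weight matrices to invertible ones, and replace ReLU by $\sigma_\delta(z)=\max\{z,\delta z\}$ with small $\delta>0$. The hidden layers now form a homeomorphism $\Phi$ of $\mathbb R^w$. An affine function of $\Phi$ approximates $g_i$ on any given compact set as closely as we wish.

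Both $\sigma_\delta$ and its inverse are linear combinations of $z$ and $z_+$. With one spare neuron, either can be applied exactly to one coordinate per layer. So $\Phi$ and $\Phi^{-1}$ take $wL_i$ layers each. Hold $y$ in the remaining neuron, apply $\Phi$, update $y$, and apply $\Phi^{-1}$. This restores the input exactly. The errors in $y$ at most add. □

### C.2. Proof of Proposition 3.6

Put $\eta=1/(4(d+1))$, and take $g$ from Proposition 3.5. Define
$$P(z)=(\max G-\min G)\sum_{i=1}^d\Big(2-\frac{\operatorname{dist}(2^nz_i,\mathbb Z)}{\eta}\Big)_+,\qquad x^{(j)}=(1-2^{-n})x+\frac{2^{-n}j}{d+1}\mathbf 1$$
for $0\le j\le d$. Each $x^{(j)}$ lies in $Q$ and satisfies $\|x^{(j)}-x\|_\infty\le2^{-n}$. Consider
$$Y(x)=\max_{0\le j\le d}\big(g(x^{(j)})-P(x^{(j)})\big).$$
If $x^{(j)}\notin U_\eta$, the $j$th term is at most $\min G$. Otherwise it is at most $G(x^{(j)})$. For each coordinate $i$, at most one $j$ has $\operatorname{dist}(2^nx_i^{(j)},\mathbb Z)<2\eta$. Hence $P(x^{(j)})=0$ and $x^{(j)}\in U_\eta$ for some $j$, and that term equals $G(x^{(j)})$. Thus $Y(x)$ lies in the required convex hull.

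On $[0,1]$, the function $2\operatorname{dist}(2^nz,\mathbb Z)$ is the $(n+1)$st iterate of $z\mapsto2\min\{z,1-z\}$. Each summand of $P$ therefore lies in $\mathcal{NN}(2,n+2)$. Start from $y=\min G$. For each $j$, add the summands of $P(x^{(j)})$, take the maximum with $g(x^{(j)})$, and subtract the summands again. Since $\max\{y+P,g\}-P=\max\{y,g-P\}$, the result is $Y$. Lemma C.1 with $w=\max\{d,2\}$ gives depth $\mathcal O(d^2(T'+d(n+1)))=\mathcal O(d^2T')$. □

## D. Proof of the Lower Bounds in Theorem 3.1

For finite $p$ it suffices to treat $p=1$. By subadditivity, $\omega(Au)\le(A+1)\omega(u)$, and the two terms of $r$ or $r_\infty$ may be handled separately. We set $\operatorname{sgn}0=1$ and use the following standard results.

- **Sudakov–Fernique inequality.** If centred Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
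- **Gaussian concentration.** If $X_1,\dots,X_m$ are $\sigma$-Lipschitz functions of a standard Gaussian sequence, then $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+\sigma\sqrt{2\log m}$.
- **Haussler (1995).** A family of sets of VC dimension at most $V$ has an $\epsilon$-net of size at most $e(V+1)(2e/\epsilon)^V$, where distance is the probability of the symmetric difference.
- **Anthony and Bartlett (1999, Theorem 8.4).** A class computed with $P$ real parameters and $T$ arithmetic operations and comparisons has VC dimension at most $4P(T+2)$. For $W\le12d$, the signs of $\mathcal{NN}(W,L)$ on $Q$ therefore have VC dimension at most $V:=\lceil Cd^4L^2\rceil$.

### D.1. A Random Hard Function

For $R\ge1$ put $\theta=R^2/d$. Let $F$ be the smooth centred Gaussian field on $\mathbb R^d$ with covariance $e^{-\theta|x-x'|^2/2}$. Its increments satisfy $\mathbb E(F(x)-F(x'))^2\le\theta|x-x'|^2$. Comparison with the linear process $\sqrt\theta\,Z\cdot x$ gives
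$$\mathbb E\sup_{|z|\le\delta}|F(x+z)-F(x)|\le2R\delta.\tag{7}$$

**Lemma D.1.** *If $\mathbb E\sup_{\rho\in\mathcal{NN}(W,L)}\langle F,\operatorname{sgn}\rho\rangle\le1/2$, then $\mathcal E_1(W,L)\ge c\,\omega(1/R)$.*

*Proof.* Let $\mu=\inf_\rho\operatorname{vol}\{\operatorname{sgn}\rho\ne\operatorname{sgn}F\}$. By Cauchy–Schwarz,
$$\|F\|_1-\sup_\rho\langle F,\operatorname{sgn}\rho\rangle\le2\|F\|_2\sqrt\mu.$$
Taking expectations gives $\sqrt{2/\pi}-1/2\le2\sqrt{\mathbb E\mu}$, so $\mathbb E\mu\ge0.02$.

Put $a=10^{-5}$ and $\Delta(x)=\min\{a/R,\operatorname{dist}(x,\{F=0\})\}$. By (7) and Markov's inequality,
$$\mathbb P(\Delta(x)<a/R)\le\mathbb P(|F(x)|\le\sqrt a)+2\sqrt a\le3\sqrt a<0.01.$$
Fix a realization with $\mu-\operatorname{vol}\{x\in Q:\Delta(x)<a/R\}\ge0.01$, and let $f=\frac12\operatorname{sgn}(F)\,\omega(\Delta)$.

Then $\omega_f\le\omega$. For two points of equal sign, this follows because $\Delta$ is 1-Lipschitz. For two points of opposite sign, the segment between them contains a zero of $F$, so both values of $\Delta$ are at most their distance. Every $\rho$ has the wrong sign on a set of measure at least $0.01$ on which $|f|=\omega(a/R)/2$. □

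**Lemma D.2.** *Let $N\ge1$, and suppose that either*

*(a) $10^4\le R^2\le d$ and $\varphi(R^2)\ge48\log N$, or*

*(b) $R^2\ge2\pi d\,N^{2/d}$.*

*Then $\mathbb E|\langle F,h\rangle|\le\frac1{10}+N^{-1/2}$ whenever $\|h\|_2\le1$. Moreover, for any seminorms $\Psi_1,\dots,\Psi_m\le\|\cdot\|_2$,*
$$\mathbb E\max_i\Psi_i(F)\le\max_i\mathbb E\Psi_i(F)+\tfrac15+\sqrt{2\log m/N}.$$

*Proof.* By the triangle inequality and Gaussian concentration, it suffices to write $F=F_0+F_1$ on $Q$, where $\mathbb E\|F_0\|_2^2\le0.01$ and $F_1$ is centred Gaussian with covariance operator of norm at most $1/N$.

Let $\mu_0\ge\mu_1\ge\dots$ be the eigenvalues of the kernel $e^{-\theta(u-v)^2/2}$ on $[0,1]$. They sum to one. The variances in the Karhunen–Loève expansion of $F$ on $Q$ are $\lambda_{\mathbf j}=\prod_i\mu_{j_i}$, $\mathbf j\in\mathbb N_0^d$. Integrating the kernel over $\mathbb R$ gives $\mu_0\le\sqrt{2\pi/\theta}$. In case (b), every $\lambda_{\mathbf j}$ is thus at most $1/N$, and we take $F_0=0$.

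In case (a) we have $\theta\le1$. Note that $\iint(u-v)^2\,du\,dv=1/6$. Testing the kernel on the constant function gives $\mu_0\ge1-\theta/12$, so $\mu_j\le\theta/12$ for $j\ge1$. The Hilbert–Schmidt norm gives
$$\mu_0^2\le\iint e^{-\theta(u-v)^2}du\,dv\le1-\theta/12,$$
so $1-\mu_0\ge\theta/24$.

Let $F_0$ collect the indices $\mathbf j$ with fewer than $R^2/48$ nonzero entries. Under the probability weights $\lambda_{\mathbf j}$, the number of nonzero entries is binomial with mean at least $R^2/24$. Chebyshev's inequality gives $\mathbb E\|F_0\|_2^2\le96/R^2\le0.01$. Every other index satisfies
$$\lambda_{\mathbf j}\le(\theta/12)^{R^2/48}\le e^{-\varphi(R^2)/48}\le1/N.\qquad\square$$

### D.2. The Depth Term

Put $N=10^4V$. Then $\log N\le C\log(8dL)$ and $N^{1/d}\le CL^{2/d}$. Let $A\ge10^4$ be a large absolute constant.

If $As\le d$, take $R^2=As$. By (1) and the maximality of $s$,
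$$\varphi(R^2)\ge\sqrt{A/2}\,\varphi(s+1)\ge\sqrt{A/2}\,\log(8dL),$$
so (a) holds. If $As>d$, take $R^2=2\pi dN^{2/d}$, so that (b) holds. In both cases $R\le C\sqrt s\,L^{2/d}$.

Haussler's bound with $\epsilon=1/400$ gives a $\frac1{10}$-net in $L^2$ for the functions $\operatorname{sgn}\rho$, consisting of at most $e^{10V}$ sign functions $h_i$. Apply Lemma D.2 to $\Psi_i=|\langle\cdot,h_i\rangle|$ and use $\mathbb E\|F\|_2\le1$:
$$\mathbb E\sup_\rho\langle F,\operatorname{sgn}\rho\rangle\le\tfrac1{10}+\big(\tfrac1{10}+N^{-1/2}\big)+\tfrac15+\sqrt{20V/N}<\tfrac12.$$
Lemma D.1 yields $\mathcal E_1(W,L)\ge c\,\omega(L^{-2/d}/\sqrt s)$. □

### D.3. The Width Term

Let $k=d-W\ge1$, so that $d\ge3$. For an orthogonal matrix $U$, define the seminorm
$$\Psi_U(F)=\int_{\mathbb R^W}\Big|\int_{\mathbb R^k}(F\mathbb 1_Q)(U(y,z))\,dz\Big|\,dy\le\|F\|_2.$$
A network of width $W$ depends only on $y$ for a suitable $U$. Hence $\sup_\rho\langle F,\operatorname{sgn}\rho\rangle\le\sup_U\Psi_U(F)$.

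**Choice of $R$.** Let $A$ be a large absolute constant, and put $N=(Ad)^3$ and $R_0=Ad/k$. If $R_0^2\le d$, take $R=R_0$. Then $A\le\sqrt d$ and $\varphi(R^2)\ge A\log 8d$ by (1), so (a) holds. Otherwise take $R=\max\{R_0,8A\sqrt d\}$. Then (b) holds, because $N^{1/d}\le3A$. In both cases $R_0\le R\le8AR_0$ and $R\le8Ad$.

**A fixed matrix $U$.** Let $Q_y=\{z:U(y,z)\in Q\}$ and $Y=\{y:Q_y\neq\varnothing\}$. The set $Y$ is the image of $Q$ under a $W\times d$ matrix with orthonormal rows. Its volume is the sum of the absolute values of the maximal minors of that matrix. The Cauchy–Binet formula and Cauchy–Schwarz give the bound of Chakerian and Filliman (1986),
$$\operatorname{vol}Y\le\binom dk^{1/2}\le(ed/k)^{k/2}.$$
Put $\delta=k/(2000\sqrt d)$. Use Cauchy–Schwarz, and bound the covariance by $e^{-\theta\delta^2/2}+\mathbb 1_{\{|z-z'|\le\delta\}}$:
$$\mathbb E\Psi_U(F)^2\le\int_Y\frac1{\operatorname{vol}Q_y}\iint_{Q_y\times Q_y}e^{-\theta|z-z'|^2/2}\,dz\,dz'\,dy\le e^{-\theta\delta^2/2}+\Big(\frac{2\pi e^2d\,\delta^2}{k^2}\Big)^{k/2}.$$
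The last term is below $0.004$, and $\theta\delta^2\ge(A/2000)^2$. Thus $\mathbb E\Psi_U(F)\le1/10$ for large $A$.

**All matrices $U$.** Let $H=\sup_Q|F|+\sup_Q|\nabla F|$. The field $\partial_iF$ has variance $\theta$ and mean squared increments at most $3\theta^2|x-x'|^2$. The comparison used for (7) therefore gives $\mathbb EH\le CdR^2\le CA^2d^3$.

Suppose $\|U-U'\|\le\eta$ in operator norm. The map $T=U'U^{-1}$ and its inverse move points of $Q$ by at most $\eta\sqrt d$. The set where exactly one of $x$ and $Tx$ lies in $Q$ has volume at most $4d^{3/2}\eta$. Consequently,
$$|\Psi_U(F)-\Psi_{U'}(F)|\le\|F\mathbb 1_Q-(F\mathbb 1_Q)\circ T\|_{L^1(\mathbb R^d)}\le4d^{3/2}\eta H.$$
For $\eta=c/(A^2d^5)$, the right side has expectation at most $1/10$. The orthogonal group has an $\eta$-net of size at most $(3/\eta)^{d^2}$. Lemma D.2 now gives
$$\mathbb E\sup_U\Psi_U(F)\le\frac1{10}+\frac1{10}+\frac15+C\sqrt{\frac{d^2\log(Ad)}{(Ad)^3}}\le\frac12$$
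for large $A$. By Lemma D.1, $\mathcal E_1(W,L)\ge c\,\omega(k/d)$. Together with D.2, this proves the lower bound for finite $p$. □

### D.4. The Uniform Norm

**Depth.** Take $\delta=\sqrt d\,V^{-1/d}/5$, so that a ball of radius $\delta$ has volume less than $1/V$. A maximal $\delta$-separated set $\{x_i\}\subset Q$ then has more than $V$ points. Some sign pattern $(\sigma_i)$ on it is realized by no network. The function
$$f(x)=\min_i\{\sigma_i\,\omega(\delta)/2+\omega(|x-x_i|)\}$$
satisfies $\omega_f\le\omega$ and $f(x_i)=\sigma_i\omega(\delta)/2$. Hence $\mathcal E_\infty(W,L)\ge\omega(\delta)/2\ge c\,\omega(\sqrt d\,L^{-2/d})$.

**Width.** Let $o$ be the centre of $Q$ and let $f(x)=\omega(|x-o|)$. Suppose first that $k=d-W\ge1$. Every network is constant on some $k$-dimensional affine subspace through $o$. A vertex of the intersection of this subspace with $Q$ has at least $k$ coordinates in $\{0,1\}$. It is therefore at distance at least $\sqrt k/2$ from $o$, and the error is at least $\omega(\sqrt k/2)/2$.

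For $W=d$ we use a form of the obstruction of Hanin and Sellke (2017). By the proof of Lemma C.1, $\rho$ is a uniform limit on $Q$ of affine functions of homeomorphisms of $\mathbb R^d$. Each such function attains its minimum over a closed ball on the boundary. Thus $\rho(o)\ge\min_{|x-o|=1/2}\rho(x)$, and the error is at least $\omega(1/2)/2$.

For every $W\le d$ we conclude that $\mathcal E_\infty(W,L)\ge c\,\omega(\sqrt{d+2-W})$. For $W\ge d+2$ the width term vanishes. This completes the proof of Theorem 3.1. □
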